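# A SHORT PROOF OF THE CONVERGENCE OF MIN/SUP POINTS IN CONTROL PROBLEMS WITH WEAKLY CONTINUOUS CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bagh's stability theorem for finite dimensional approximations of non-convex control problems. We assume that the constraint map is weakly continuous. The original proof uses this property without stating it, and the theorem is false if it is simply omitted. Under the weaker assumption of uniform integrability, we determine exactly which weak limits of discrete solutions are optimal.

## 1. Introduction

Let $L$ be the Lagrangian of a penalized control problem, and consider the following task. Find $\bar u$ such that

$$
\sup_v L(\bar u,v)=\inf_u\sup_v L(u,v). \tag{1.1}
$$

To solve (1.1) numerically, one smooths the penalty and restricts both the control $u$ and the multiplier $v$ to step functions. This gives finite dimensional Lagrangians $L_n$. The main result of Bagh [2, Theorem 5.4] states that weak cluster points of min/sup points of $L_n$ solve (1.1).

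The discretization is due to Wright [10], who studied convex problems. Bagh's proof rests on a variant of the lopsided convergence of Attouch and Wets [1], a notion later developed by Jofré and Wets [7] and by Royset and Wets [9]. It combines an abstract stability theorem, proved through epi-convergence, with approximating sequences in both variables. We know of no other proof. For related results on discretized controls, see Polak [8] and Bourdin and Trélat [3].

Our proof needs no notion of convergence for bivariate functions and no approximating sequences adapted to the partitions. The partitions are nested, so a fixed pair of step functions $(u,v)$ is admissible in all late problems. For a min/sup point $u_n$ of $L_n$ on the time interval $[0,T]$, this gives

$$
L(u_n,v)-\frac{T}{2n}\le \sup_{v'}L(u,v'). \tag{1.2}
$$

We let $n\to\infty$ and then use the density of step functions. Fixing a test function before passing to the limit is the standard device of Galerkin methods, and we claim only its application here.

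The statement in [2] needs a correction: under its printed hypotheses it is false (Example 5.1). Its proof asserts in [2, (5.35)] a limit relation that requires the constraint map to be weakly continuous. We make this an explicit assumption, called (W), and add no other. Our theorem therefore covers every case in which the original argument is valid (Remark 4.3).

Section 2 fixes notation. Section 3 treats the abstract theorem [2, Theorem 3.5], which holds once one of its conditions is required along every subsequence. Section 4 contains the main proof and is independent of Section 3. Section 5 gives the counterexample and shows that (W) can be replaced by uniform integrability together with weak lower semi-continuity of the penalized cost.

## 2. Preliminaries

For $K:X\times Y\to\bar{\mathbb R}$, the set of minimizers of $x\mapsto\sup_yK(x,y)$ is denoted by $\operatorname{argminsup}K$. For sets $C_n\subset X$, the set $\operatorname{Ls}C_n$ consists of the limits of sequences $x_n\in C_n$, $n\in N$, where $N\subset\mathbb N$ is infinite. We write $w\text{-}\operatorname{Ls}$ when the topology is the weak one. Continuity and semi-continuity are always sequential.

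A function is *Carathéodory* if it is measurable in $t\in[0,T]$ and continuous in its other variables. A sequence $g_n$ in $L^1$ is *uniformly integrable* if $\sup_n\int_A|g_n|\,dt\to0$ as the measure $|A|$ tends to $0$. We use two textbook facts about $L^1([0,T])$ [4, Chapters III and IV].

* (Dunford–Pettis) A weakly convergent sequence is uniformly integrable.
* (Vitali) A uniformly integrable sequence that converges in measure converges in norm.

Section 5 also uses Egorov's theorem and the Scorza-Dragoni theorem [5, Chapter VIII]. The latter says that if $G$ is Carathéodory on $[0,T]\times\mathbb R^l$ and $\delta>0$, then $G$ is continuous on $S\times\mathbb R^l$ for some compact $S\subset[0,T]$ with $|S|>T-\delta$.

## 3. Lopsided convergence

Let $X$ be a topological space, $Y$ a nonempty set, and $K_n:X\times Y\to\bar{\mathbb R}$ for $n\ge0$. Consider the following conditions.

(i) If $x_n\to x$ and $y\in Y$, there are $y_n\in Y$ with $\liminf K_n(x_n,y_n)\ge K_0(x,y)$.

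(ii) For each $x\in X$ there are $x_n\in X$ with the following property. Whenever $K_n(x_n,y_n)$ is bounded below for $n$ in an infinite set $N$, there are $y_n'\in Y$ and $\epsilon_n\to0$ such that

$$
K_0(x,y_n')\ge K_n(x_n,y_n)-\epsilon_n\quad\text{for infinitely many } n\in N. \tag{3.1}
$$

These are the conditions of [2, Definition 3.4], without the convergence requirements on the auxiliary sequences. We state (ii) for every infinite $N$, which is how it is used in [2].

**THEOREM 3.1.** *If* (i) *and* (ii) *hold, then $\operatorname{Ls}\operatorname{argminsup}K_n\subset\operatorname{argminsup}K_0$.*

*Proof.* Put $M_n=\sup_yK_n(\cdot,y)$. Let $\bar x_n$ minimize $M_n$ for $n\in N$, with $\bar x_n\to\bar x$, and set $\bar x_n=\bar x$ for $n\notin N$. Fix $x\in X$, and take $x_n$ from (ii).

Let $\alpha<M_0(\bar x)$ be real. By (i), $M_n(x_n)\ge M_n(\bar x_n)>\alpha$ for large $n\in N$. For these $n$, choose $y_n$ with $K_n(x_n,y_n)>\alpha$. Then (3.1) gives $M_0(x)\ge\alpha$. Hence $M_0(x)\ge M_0(\bar x)$. □

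This is the usual argument for epi-convergence, applied directly to the minimizers.

*Remark 3.2.* It is not enough to require (ii) for $N=\mathbb N$, as printed in [2]. Let $X=\mathbb R$ and let $Y$ be a point. Put $K_n(x)=x^2$ for even $n$, including $n=0$, and $K_n(x)=x^2+2|x-1|$ for odd $n$. The printed conditions hold with $x_n=x$ and the even subsequence. But $1$ minimizes $K_n$ for every odd $n$ and does not minimize $K_0$.

## 4. Control problems I: weakly continuous constraints

We work in the setting of [2, Section 5]. Controls belong to $L^p=L^p([0,T];\mathbb R^d)$, where $2\le p<\infty$. The following assumptions hold in the rest of the paper.

*Assumptions on the dynamics.* The state associated with $u$ is $\Lambda u\in C([0,T];\mathbb R^k)$. If $u_n\rightharpoonup u$ in $L^p$, then $\Lambda u_n\to\Lambda u$ pointwise.

*Assumptions on the cost.* The cost $I(u)=\int_0^T\phi(t,u,\Lambda u)\,dt$ is finite, weakly lower semi-continuous, and upper semi-continuous in norm on $L^p$.

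*Assumptions on the constraint.* The constraint is $w(u)(t)\in E(t)$ a.e., where

$$
w(u)(t)=f\big(t,u(t),\Lambda u(t)\big)\in\mathbb R^j. \tag{4.1}
$$

Here $f$ is Carathéodory and, as in [2], $w(u)\in L^2$ for all $u$. The map $E$ has nonempty convex values and a closed graph. There is $s\in L^2$ with $\sup_{z\in E(t)}|z|\le s(t)$ a.e.

Let $\sigma(t,b)=\sup_{z\in E(t)}b\cdot z$, and put $\sigma=0$ on the null set where the last bound fails. Then $\sigma(t,0)=0$, and $\sigma$ is $s(t)$-Lipschitz in $b$. It is measurable in $t$ because, up to that null set, $\{t:\sigma(t,b)>\alpha\}$ is the projection of a countable union of compact subsets of the graph of $E$.

Let $B$ be the closed unit ball of $\mathbb R^j$, and let $D=\{v\in L^2: v(t)\in B\text{ a.e.}\}$. The Lagrangian is

$$
L(u,v)=I(u)+\int_0^T\big[v\cdot w(u)-\sigma(t,v)\big]\,dt\qquad(v\in D), \tag{4.2}
$$

with $L(u,v)=-\infty$ for $v\notin D$.

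Take nested partitions of $[0,T]$ whose mesh tends to zero. Let $U_n\subset L^p$ and $V_n\subset L^2$ consist of the functions that are constant on each cell of the $n$th partition. The approximating Lagrangians are

$$
L_n(u,v)=
\begin{cases}
L(u,v)-\dfrac1{2n}\|v\|_2^2, & u\in U_n,\ v\in V_n,\\[1mm]
-\infty, & u\in U_n,\ v\notin V_n,\\
+\infty, & u\notin U_n.
\end{cases} \tag{4.3}
$$

These are the functions [2, (5.17) and (5.26)], written out using [2, (5.21) and (5.23)].

Put $F=\sup_vL(\cdot,v)$ and $F_n=\sup_vL_n(\cdot,v)$. The function $F$ is finite, and the definitions give

$$
L(u,v)-\frac T{2n}\le F_n(u)\le F(u)\qquad(u\in U_n,\ v\in D\cap V_n). \tag{4.4}
$$

In particular, $F_n$ is finite exactly on $U_n$, so its minimizers lie in $U_n$.

We now state the main theorem. Its additional assumption is the following.

**(W)** If $u_n\rightharpoonup u$ in $L^p$, then $w(u_n)\rightharpoonup w(u)$ in $L^1$.

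**THEOREM 4.1.** *Assume* (W). *Then*

$$
w\text{-}\operatorname{Ls}\operatorname{argminsup}L_n\subset\operatorname{argminsup}L. \tag{4.5}
$$

*Moreover, $\min F_n\to\min F$ along any subsequence on which min/sup points of $L_n$ converge weakly.*

The proof uses one density lemma. We call the elements of $\bigcup_nU_n$ *step controls* and those of $D\cap\bigcup_nV_n$ *step multipliers*.

**LEMMA 4.2.** *Assume* (W). *Then $F(u)$ is the supremum of $L(u,v)$ over step multipliers $v$, and $\inf F$ is the infimum of $F$ over step controls.*

*Proof.* Since the mesh tends to zero, $\bigcup U_n$ and $\bigcup V_n$ are dense in $L^p$ and $L^2$. Projecting values onto $B$ shows that step multipliers are dense in $D$. The first claim follows because $L(u,\cdot)$ is Lipschitz on $D$, with constant $\|w(u)\|_2+\|s\|_2$.

For the second claim, fix $u$ and take step controls $u_i\to u$ in $L^p$ and a.e. Then $w(u_i)\to w(u)$ a.e. By (W), this sequence is uniformly integrable, so it converges in $L^1$. Since

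$$
F(u_i)\le F(u)+I(u_i)-I(u)+\|w(u_i)-w(u)\|_1,
$$

we obtain $\limsup F(u_i)\le F(u)$. □

*Proof of Theorem 4.1.* Let $u_n$ minimize $F_n$ for $n$ in an infinite set, and let $u_n\rightharpoonup\bar u$. Fix a step control $u$ and a step multiplier $v$. For large $n$ they belong to $U_n$ and $V_n$, so (4.4) gives

$$
L(u_n,v)-\frac T{2n}\le F_n(u_n)\le F_n(u)\le F(u). \tag{4.6}
$$

The function $L(\cdot,v)$ is weakly lower semi-continuous, by (W) and the assumption on $I$. Therefore

$$
L(\bar u,v)\le\liminf F_n(u_n)\le\limsup F_n(u_n)\le F(u).
$$

Take the supremum over $v$ and the infimum over $u$. By Lemma 4.2, the left side becomes $F(\bar u)$ and the right side becomes $\inf F$. This proves both assertions. □

*Remark 4.3.* Assumption (W) loses nothing relative to the argument of [2]. Write $\Gamma(u,v)=\int_0^T v\cdot w(u)\,dt$. For $v\in D$, that argument fixes a sequence $\hat v_n\to v$ in $L^2$. It then asserts in (5.35) that $\Gamma(u_n,\hat v_n)\to\Gamma(u,v)$ for every sequence $u_n\rightharpoonup u$.

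This assertion implies (W). Given $u_i\rightharpoonup u$, choose increasing indices $n_i$ with $\|w(u_i)\|_2\|\hat v_{n_i}-v\|_2\le1/i$. Apply the assertion to the sequence equal to $u_i$ for $n_i\le n<n_{i+1}$. It follows that $\Gamma(u_i,v)\to\Gamma(u,v)$ for every $v\in D$, which is (W).

*Remark 4.4.* Suppose that $f(t,a,y)=f_0(t,y)+f_1(t,y)a$ and that $\Lambda$ maps bounded sets to uniformly bounded sets. Suppose also that, for each $R$, the functions $|f_0|$ and $|f_1|$ are bounded on $|y|\le R$ by an $L^2$ function of $t$. If $u_n\rightharpoonup u$, dominated convergence shows that $f_0(\cdot,\Lambda u_n)$ and $f_1(\cdot,\Lambda u_n)$ converge in $L^2$. Hence (W) holds. No convexity in the state is involved.

## 5. Control problems II: general constraints

We first show that (W) cannot simply be deleted. The example uses the classical mechanism of rapidly oscillating controls.

*Example 5.1.* Let $T=1$ and $d=k=j=1$, and let the $n$th partition have $2^n$ equal cells. Take

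$$
\Lambda u(t)=\int_0^tu(\tau)\,d\tau,\qquad \phi=0,\qquad f(t,a,y)=\max\{1-|a|,0\},\qquad E(t)=\{0\}.
$$

All the hypotheses printed in [2, Section 5] hold, and

$$
F(u)=\int_0^1\max\{1-|u|,0\}\,dt.
$$

Let $r_n\in U_n$ take the values $1$ and $-1$ on alternate cells. We have $F_n\ge L_n(\cdot,0)\ge0$ and $F_n(r_n)\le F(r_n)=0$. Thus $r_n\in\operatorname{argminsup}L_n$. However, $r_n\rightharpoonup0$ and $F(0)=1>0=\min F$. So (4.5) fails.

In this example $F$ is not weakly lower semi-continuous. We show that this is the only obstruction under the following growth assumption.

**(U)** If $u_n$ converges weakly in $L^p$, then $w(u_n)$ is uniformly integrable.

Assumption (U) follows from (W). It also holds whenever $w$ maps bounded subsets of $L^p$ to bounded subsets of $L^2$, as in Example 5.1. The proof of Lemma 4.2 used (W) only through (U), so that lemma remains valid.

**THEOREM 5.2.** *Assume* (U). *Let $u_n\in\operatorname{argminsup}L_n$ for $n$ in an infinite set, and let $u_n\rightharpoonup\bar u$. Then $F(u_n)\to\inf F$. Consequently,*

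$$
\bar u\in\operatorname{argminsup}L\quad\Longleftrightarrow\quad F(\bar u)\le\liminf F(u_n). \tag{5.1}
$$

*In particular,* (4.5) *holds if $F$ is weakly lower semi-continuous.*

The following lemma says that discretizing the multiplier costs nothing in the limit.

**LEMMA 5.3.** *Assume* (U). *If $u_n\in U_n$ for $n$ in an infinite set and $u_n\rightharpoonup\bar u$, then $F(u_n)-F_n(u_n)\to0$.*

*Proof.* Put $x_n=\Lambda u_n$, $x=\Lambda\bar u$, and

$$
G(t,a,y,b)=b\cdot f(t,a,y)-\sigma(t,b),\qquad G_n(t,b)=G\big(t,u_n(t),x_n(t),b\big).
$$

Fix $\delta>0$. By the theorems of Scorza-Dragoni and Egorov, there is a compact set $S\subset[0,T]$ with $|S|>T-\delta$ such that $G$ is continuous for $t\in S$ and $x_n\to x$ uniformly on $S$. Since $u_n$ is bounded in $L^p$, we can choose $R$ so that

$$
S_n=\{t\in S:|u_n(t)|\le R\}
$$

has measure greater than $T-2\delta$ for all $n$.

In each cell $J$ of the $n$th partition that meets $S_n$, pick $t_J\in J\cap S_n$. Let the value of $v_n$ on $J$ be a maximizer of $G_n(t_J,\cdot)$ over $B$. On the other cells put $v_n=0$. Then $v_n\in D\cap V_n$.

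For $t\in J\cap S_n$, we have $u_n(t)=u_n(t_J)$. The differences $t-t_J$ and $x_n(t)-x_n(t_J)$ tend to zero uniformly, because the mesh tends to zero, $x$ is continuous, and $x_n\to x$ uniformly on $S$. For large $n$, all these arguments of $G$ lie in one compact set on which $G$ is continuous. Hence there are $\eta_n\to0$ with

$$
|G_n(t,b)-G_n(t_J,b)|\le\eta_n\qquad(t\in J\cap S_n,\ b\in B).
$$

For every $b\in B$, the difference $G_n(t,b)-G_n(t,v_n(t))$ is therefore at most $2\eta_n$ on $S_n$. Elsewhere it is at most $2(|w(u_n)|+s)$. Integrating and using (4.4), we obtain

$$
0\le F(u_n)-F_n(u_n)\le\frac T{2n}+2T\eta_n+2\int_{[0,T]\setminus S_n}\big(|w(u_n)|+s\big)\,dt. \tag{5.2}
$$

By (U), the last integral tends to zero with $\delta$, uniformly in $n$. Let $n\to\infty$ and then $\delta\to0$. □

*Proof of Theorem 5.2.* For a step control $u$ and large $n$, we have $F_n(u_n)\le F_n(u)\le F(u)$. Lemma 5.3 gives $\limsup F(u_n)\le F(u)$, and Lemma 4.2 then gives $\limsup F(u_n)\le\inf F$. Thus $F(u_n)\to\inf F$, and the remaining assertions follow. □

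*Remark 5.4.* The maximum of $b\cdot z-\sigma(t,b)$ over $b\in B$ is $\operatorname{dist}(z,E(t))$. Choosing near-maximizers measurably from a countable dense subset of $B$ gives

$$
F(u)=I(u)+\int_0^T g(t,u,\Lambda u)\,dt,\qquad g(t,a,y)=\operatorname{dist}\big(f(t,a,y),E(t)\big).
$$

By Ioffe's theorem [6], the integral of a nonnegative Carathéodory function $g(t,a,y)$ that is convex in $a$ is lower semi-continuous under weak $L^1$ convergence in $a$ and convergence in measure in $y$. So (4.5) holds whenever (U) holds and this distance is convex in the control, even if $f$ is not affine in the control.

*Remark 5.5.* As in [2], these results concern the penalized functional $F$. They do not assert that min/sup points or weak cluster points exist.
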